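# Sharp Lipschitz Bounds and Shock Formation for the Score of the Spatially Homogeneous Landau Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based error bounds for neural particle methods depend on the Lipschitz constant $L_s(t)$ of the exact score $\nabla\log f_t$. We study this constant for the Landau equation on $\mathbb R^3$ with exponent $\gamma\in[-3,0]$, for smooth data with a Lipschitz score and direction-dependent Gaussian tails. In the Coulomb case $L_s(t)\asymp(1+t)^2$, although $f_t$ converges to a Maxwellian, and the inverse characteristic flow has Lipschitz constant $\exp(\Theta(t^2))$. For $\gamma=-2$ the score ceases to be Lipschitz in finite time, and we compute this time for Gaussian data. For $-2<\gamma<-1$ the score is not Lipschitz at any positive time. For $-1\le\gamma\le0$ and Gaussian data it is Lipschitz at positive times, with $L_s(t)\asymp t^{-2/(\gamma+2)}$ as $t\to0$. All four regimes come from the shocks of one Hamilton–Jacobi equation on the sphere.

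## 1 Introduction

The spatially homogeneous Landau equation governs the velocity density $f_t$ of a plasma with grazing collisions:

$$
\partial_tf=\nabla\cdot\int_{\mathbb R^3}A(v-v_*)\big(f(v_*)\nabla f(v)-f(v)\nabla f(v_*)\big)\,dv_*,\qquad A(z)=|z|^\gamma(|z|^2\mathrm{Id}-z\otimes z).\tag{1.1}
$$

We consider all exponents from the Coulomb case $\gamma=-3$ to the Maxwell case $\gamma=0$. In terms of the score $s_t=\nabla\log f_t$, (1.1) is the continuity equation with drift

$$
U_t(v)=-\int A(v-v_*)\big(s_t(v)-s_t(v_*)\big)f_t(v_*)\,dv_* .
$$

Hence $f_t=T_t\#f_0$, where $T_t$ is the flow of $U_t$.

**Mathematical and Numerical Background.** Global smooth solutions exist by the theorem of Guillen and Silvestre [2], and Coulomb solutions relax to a Maxwellian [3]. Score-based particle methods replace $s_t$ by a network, and their error has been studied through relative entropy [4, 5]. Kim, Son, Kim and Lee [1] learn both $s_t$ and $T_t$ over the whole time horizon, and they estimate the error along trajectories. Their Grönwall factor is the exponential of a multiple of $\int_0^t(1+L_s)$, where

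$$
L_s(t)=\|\nabla s_t\|_{L^\infty}
$$

is assumed finite. They work on a torus with a regularized kernel, and suggest that the analysis carries over to the whole space. This raises a question about the equation itself: *on $\mathbb R^3$, does a Lipschitz score stay Lipschitz, and how large does $L_s(t)$ become?*

**Logarithmic Derivative Estimates.** The available estimates allow $\nabla^2\log f_t$ to grow with $|v|$. For $\gamma=0$, Feng, Liu and Wang [7], extending [6], prove $|\nabla^k\log f_t|\le C(1+t+|v|^2)^{k/2}$. For $\gamma\in[-3,-2]$, Tabary [8] obtains polynomial bounds for data lying between two multiples of one Maxwellian. For the Coulomb case, Feng and Wang [9] prove uniform-in-time Gaussian bounds and identify a cancellation that makes Bernstein's method applicable; see [10] for $\gamma\in(-3,-2]$. Our preliminary Theorem 1 belongs to this line of work, which goes back to Hamilton [11], and we claim no novelty for its method. To our knowledge, no earlier result decides whether $\nabla^2\log f_t$ is bounded for data with anisotropic tails, or bounds its growth from below.

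**Shocks at Large Velocities.** Fast particles change direction much more quickly than speed; for $\gamma=0$ this is explicit in Villani's decomposition [12]. Formally, if $f_t(R\omega)\approx e^{-R^2\phi(\tau,\omega)}$ with $\tau=tR^{\gamma+2}$, then

$$
\partial_\tau\phi+|\nabla_S\phi|^2=0\quad\text{on }\mathbb S^2,\tag{1.2}
$$

up to a viscosity of size $R^{-2}$. Nonconstant solutions of (1.2) develop shocks. These travel outward from the bulk if $\gamma<-2$, and come in from infinity if $\gamma>-2$. The work below consists in measuring their size for the full equation.

**Contributions.** Let $f_0\propto e^{-v\cdot Bv/2}$, where $B$ has extreme eigenvalues $0<\lambda_1<\lambda_3$. The answer for these data is the following.

| Exponent | Lipschitz constant of the score |
|---|---|
| $-3\le\gamma<-2$ | $L_s(t)\asymp(1+t)^{-2/(\gamma+2)}$ for all $t\ge0$ |
| $\gamma=-2$ | finite if and only if $t<\frac1{2(\lambda_3-\lambda_1)}$ |
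| $-2<\gamma<-1$ | infinite for every $t>0$ |
| $-1\le\gamma\le0$ | $L_s(t)\asymp t^{-2/(\gamma+2)}$ on each interval $(0,T]$ |

- **General data.** The first and third rows, finite-time blow-up in the second, and the lower bound in the fourth hold for all smooth data with a Lipschitz score and anisotropic Gaussian tails (Theorem 6). No symmetry or smallness is assumed.
- **Loss of log-concavity.** The large eigenvalue of $\nabla^2\log f_t$ is positive. Thus Coulomb solutions from Gaussians arbitrarily close to equilibrium fail to be log-concave at all large times.
- **Characteristic flow.** For $\gamma<-2$ the map $T_t$ is bi-Lipschitz, and we find the order of $\log\mathrm{Lip}(T_t^{-1})$. For $\gamma>-2$ the bi-Lipschitz property is lost immediately (Theorem 7).

**Organization.** Section 2 formulates the problem. Sections 3 and 4 prove upper and lower bounds for general data, and Section 5 treats Gaussian data. Section 6 assembles the classification, and Section 7 concludes.

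**Notation.**

- We write $r=(1+|v|^2)^{1/2}$. The distance $d$ and the operators $\nabla_S,\Delta_S$ refer to $\omega=v/|v|\in\mathbb S^2$. Matrices carry the Frobenius norm.
- The time interval is $I=[0,\infty)$ if $\gamma<-2$, and $I=[0,T]$ with arbitrary $T$ otherwise. Constants $c,C>0$ depend on $\gamma$, $f_0$ and $I$.
- $\mathcal S^m$ is the class of functions with $|\nabla_v^jg|\le C_jr^{m-j}$ on $I\times\mathbb R^3$ for all $j\ge0$.

## 2 Problem formulation and logarithmic variables

### 2.1 Assumptions and coefficient regularity

The first assumption is in force throughout. The second is used only for lower bounds.

**Assumption 1 (Lipschitz initial score).** $f_0$ is a positive Schwartz probability density with zero mean, $f_0\le Ce^{-c|v|^2}$, and $L_s(0)<\infty$.

**Assumption 2 (Anisotropic tails).** The functions $\phi_R(\omega)=-R^{-2}\log f_0(R\omega)$ satisfy
$$\liminf_{R\to\infty}\,(\max\phi_R-\min\phi_R)>0.$$

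Set $a=A*f$, $\sigma=a^{1/2}$ and $q=-\partial_{ij}a_{ij}\ge0$. Then (1.1) reads $\partial_tf=a:\nabla^2f+qf$. The following background facts are established in Appendix A.

**Lemma 1 (A priori bounds).** *The solution is smooth on $I\times\mathbb R^3$, and each Schwartz seminorm of $f_t$ is bounded on $I$. Moreover $a\succeq cr^\gamma\mathrm{Id}$ and $f\ge ce^{-C|v|^2}$.*

The leading part of $a$ is $\bar A=r^\gamma(|v|^2\mathrm{Id}-v\otimes v)$.

**Lemma 2 (Structure of the diffusion matrix).** *We have $a=\bar A+e$ with $e,\partial_te,q,\partial_tq\in\mathcal S^\gamma$, and*

$$
|\sigma\xi|^2\asymp r^\gamma(|\xi|^2+|v\times\xi|^2).\tag{2.1}
$$

*For vectors $p,\xi$ and symmetric matrices $X$,*

$$
|\partial_ka:X|\le Cr^{\gamma/2}|\sigma X|,\quad
|(p\cdot\nabla a)p\cdot p|\le Cr^{-1}|p||\sigma p|^2,\quad
|(\xi\cdot\nabla a)p\cdot\xi|\le Cr^{\gamma/2}|p||\xi||\sigma\xi|.\tag{2.2}
$$

*Proof.* Split $A$ into a compactly supported part and an element of $\mathcal S^{\gamma+2}$. For Schwartz $g$, Taylor's formula then gives, on $|v|\ge1$,
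$$A*g=A\int g-\nabla A\cdot\int v_*g\pmod{\mathcal S^\gamma}.$$
Taking $g=f$ and $g=\partial_tf$, and using conservation of mass and momentum, proves the first claim. Together with $a\succeq cr^\gamma\mathrm{Id}$, it implies (2.1).

Since $\bar A\xi\cdot\xi'=r^\gamma(v\times\xi)\cdot(v\times\xi')$, we obtain

$$
(z\cdot\nabla a)\xi\cdot\xi'=r^\gamma\big[(z\times\xi)\cdot(v\times\xi')+(v\times\xi)\cdot(z\times\xi')\big]+O\big(r^{-1}|z||\sigma\xi||\sigma\xi'|\big).
$$

Recall that $|\sigma|\le Cr^{1+\gamma/2}$. For the first bound in (2.2), let $\xi=\xi'$ run over an orthonormal eigenbasis of $X$. For the second, the bracket vanishes; this is the cancellation of [9]. For the third, one term of the bracket vanishes. ∎

### 2.2 Hamilton–Jacobi form

Let $u=C_*-\log f$, with $C_*$ chosen so that $8\le u\le Cr^2$, and let $u_0=u(0,\cdot)$. Then

$$
\partial_tu=a:\nabla^2u-|\sigma\nabla u|^2-q.\tag{2.3}
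$$

The linearization of (2.3) is

$$
\mathcal L=\partial_t-a:\nabla^2+2a\nabla u\cdot\nabla .
$$

We use the maximum principle in the following form: if $F<G$ initially and $F$ first touches $G$ at an interior point, then $\mathcal LF\ge\mathcal LG$ there. A time-independent radial function $\eta\in\mathcal S^m$ satisfies $\bar A\nabla\eta=0$. Therefore

$$
|\sigma\nabla\eta|\le Cr^{m-1+\gamma/2},\qquad|\mathcal L\eta|\le Cr^{m+\gamma}(1+|\nabla u|/r).\tag{2.4}
$$

We shall also subtract from $u$ a radial function $\Psi\in\mathcal S^2$ with $\partial_t\Psi\in\mathcal S^{\gamma+2}$. The difference $w=u-\Psi$ solves

$$
\partial_tw=a:\nabla^2w-|\sigma\nabla w|^2-b\cdot\nabla w+V,\tag{2.5}
$$

where
$$b=2e\nabla\Psi\in\mathcal S^{\gamma+1},\qquad V=a:\nabla^2\Psi-|\sigma\nabla\Psi|^2-q-\partial_t\Psi\in\mathcal S^{\gamma+2}.$$
We write

$$
p=\nabla w,\quad X=\nabla^2w,\quad H=|\sigma p|^2,\quad D=|\sigma X|^2,\quad D'=\sum_l|\sigma\partial_lX|^2 .
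$$

With this notation $\mathcal Lw=H+V$. Lemmas 3 and 4 hold for every such $\Psi$; in the other statements $\Psi=0$ until Section 5.2.

## 3 Regularity of the Score

### 3.1 Bernstein inequalities

We first record how the derivatives of $w$ evolve.

**Lemma 3 (Evolution of the derivatives).**

$$
\mathcal L|p|^2\le-D+Cr^{-1}|p|H+Cr^\gamma|p|^2+2p\cdot\nabla V,\tag{3.1}
$$

$$
\mathcal L|X|^2\le-D'+C|X|\big(D+r^\gamma(1+|p|^2+|X|)\big).\tag{3.2}
$$

*Proof.* Differentiating (2.5) gives
$$\mathcal Lp_k=\partial_ka:(X-p\otimes p)-\partial_kb\cdot p+\partial_kV.$$
Since $\mathcal L|p|^2=2p\cdot\mathcal Lp-2D$, (3.1) follows from (2.2) and Young's inequality.

Let $X_k$ denote the columns of $X$. A second differentiation gives

$$
\begin{aligned}
\mathcal LX_{kl}={}&-2aX_k\cdot X_l+\partial_ka:\partial_lX+\partial_la:\partial_kX\\
&-2\,\partial_ka\,p\cdot X_l-2\,\partial_la\,p\cdot X_k+O\big(r^\gamma(1+|p|^2+|X|)\big).
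\end{aligned}
$$

Contract with $X$. By (2.2), the three kinds of explicit terms are bounded by $2|X|D$, $Cr^{\gamma/2}|X|\sqrt{D'}$ and $Cr^{\gamma/2}|p||X|\sqrt D$. Now use $\mathcal L|X|^2=2X:\mathcal LX-2D'$ and Young's inequality. ∎

The next lemma turns a barrier for the gradient into a bound for the Hessian. For $\Gamma>0$, set
$$\mathcal M\Gamma=\mathcal L\Gamma-4|\sigma\nabla\Gamma|^2/\Gamma.$$
By a *cutoff* we mean $\eta(v)=\eta_0(|v|/n)$ with $n\ge1$, where $\eta_0$ is a fixed smooth function with values in $[0,1]$, compact support, and $\eta_0=1$ near $0$. Cutoffs are bounded in $\mathcal S^0$ uniformly in $n$.

**Lemma 4 (From gradient to Hessian).** *Suppose that $|\nabla u|\le Cr$, and that on $[0,t_1]\times\mathbb R^3$*

$$
\Gamma\ge1,\qquad32|p|^2\le\Gamma,\qquad\mathcal M\Gamma-\mathcal L|p|^2\ge D-Cr^\gamma .
$$

*Then $|X|\le C'\Gamma$ there, with $C'$ independent of $\Gamma$ and $t_1$.*

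*Proof.* Let $G=\Gamma-|p|^2\ge\Gamma/2$. Then $|\sigma\nabla G|^2/G\le4|\sigma\nabla\Gamma|^2/\Gamma+D/2$, and hence
$$\mathcal LG^2\ge G(D-Cr^\gamma).$$

Let $\eta$ be a cutoff and $K$ a large constant. Since $X(0)$ is bounded, $\eta^2|X|^2<K^2G^2$ initially. At a first contact we have $|X|\ge K\Gamma/2\ge1+|p|^2$. Also $r^\gamma|X|^2\le CD$ by (2.1), so $D>0$ and $r^\gamma\le CD/K^2$.

The mixed term satisfies $-2a\nabla\eta^2\cdot\nabla|X|^2\le\eta^2D'+Cr^\gamma|X|^2$. Thus (3.2) and (2.4) give

$$
\mathcal L(\eta^2|X|^2)\le C(\eta|X|+1)D\le CKGD<\tfrac12K^2GD\le\mathcal L(K^2G^2).
$$

This is a contradiction. Letting $n\to\infty$ completes the proof. ∎

### 3.2 Polynomial bounds

The function $u$ itself is an admissible barrier.

**Theorem 1 (Polynomial bounds).** *On $I\times\mathbb R^3$ we have $|\nabla u|\le Cr$ and $|\nabla^2u|\le Cr^2$.*

*Proof.* Here $V=-q$. Since $r^\gamma|p|^2\le CH$, (3.1) becomes

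$$
\mathcal L|p|^2\le-D+C(1+|p|/r)H+Cr^\gamma.\tag{3.3}
$$

For a cutoff $\eta$, we have $-2a\nabla\eta^2\cdot\nabla|p|^2\le\eta^2D+CH$. With (2.4), this gives

$$
\mathcal L(\eta^2|p|^2)\le C(1+\eta|p|/r)H+Cr^\gamma .
$$

By Assumption 1, $\eta^2|p|^2<Ku$ initially if $K$ is large. At a first contact, $\eta|p|\le C\sqrt K\,r$ and $Kr^\gamma\le CH$. Hence $\mathcal L(\eta^2|p|^2)\le C\sqrt KH$, whereas
$$\mathcal L(Ku)=K(H-q)\ge(K-C)H.$$
This is impossible for large $K$. Therefore $|p|^2\le Ku\le Cr^2$.

Since $u\ge8$, we have $\mathcal Mu\ge H/2-q$. By (3.3), Lemma 4 applies with $\Gamma$ a large multiple of $u$. ∎

### 3.3 Lipschitz bound ahead of the shocks

The exponent $2$ in Theorem 1 is just small enough to localize the Riccati inequality (3.2).

**Theorem 2 (Bounded Hessian before shock formation).** *There is $\tau_0>0$ such that $|\nabla^2u(t,v_0)|\le C$ whenever $t\in I$, $|v_0|\ge2$ and $t|v_0|^{\gamma+2}\le\tau_0$.*

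*Proof.* Let $R=|v_0|$ and $Z=1+|X|^2$. On the ball $|v-v_0|\le R/2$, Theorem 1 and (3.2) give

$$
Z\le C_1R^4,\qquad\mathcal LZ\le C_1R^{\gamma+2}Z^{3/2}.
$$

Fix $m_0>\sup_{\mathbb R^3}Z(0,\cdot)$. For $tR^{\gamma+2}\le\tau_0$, compare $Z$ with $m+\Theta$, where

$$
m=m_0\Big(1+\frac{tR^{\gamma+2}}{\tau_0}\Big),\qquad
\Theta=C_1R^4\exp\Big(|v-v_0|^2-\frac{R^2}4+\Lambda tR^{\gamma+4}\Big).
$$

We have $Z<m+\Theta$ on the parabolic boundary, and $\mathcal L\Theta\ge(\Lambda-C)R^{\gamma+4}\Theta$. At a contact point either $Z\le2m$ or $Z\le2\Theta$, so

$$
\mathcal LZ\le C_1(4m_0)^{3/2}R^{\gamma+2}+2C_1^{3/2}R^{\gamma+4}\Theta .
$$

This is less than $\mathcal L(m+\Theta)$ if $\Lambda$ is large and $\tau_0$ is small. Hence $Z<m+\Theta$. If also $\Lambda\tau_0\le1/8$, then $Z(t,v_0)\le2m_0+C_1R^4e^{-R^2/8}\le C$. ∎

## 4 Shock Formation

For a time $t$ and a radius $R\ge2$, set

$$
\tau=tR^{\gamma+2},\qquad h=tR^\gamma=\tau/R^2,\qquad J=v\times\nabla u .
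$$

Constants in this section may also depend on a fixed $\tau_1>0$.

### 4.1 Comparison with the spherical heat flow

We have $A(v):\nabla^2u=|v|^\gamma(\Delta_Su+2v\cdot\nabla u)$ and $|J|=|\nabla_Su|$. Thus Lemma 2 and Theorem 1 give

$$
\partial_tu=|v|^\gamma(\Delta_Su-|J|^2)+O(r^{\gamma+2})\qquad(|v|\ge1).\tag{4.1}
$$

They also give the approximate conservation laws

$$
\big|\mathcal L|v|^2\big|+\big|\sigma\nabla|v|^2\big|^2+|\mathcal L\partial_tu|+|\mathcal LJ|\le Cr^{\gamma+2}.\tag{4.2}
$$

Indeed, the first two terms are covered by (2.4), and $\mathcal L\partial_tu=\partial_te:(X-p\otimes p)-\partial_tq$. For the last term, a rotation $Q$ of angle $\alpha$ preserves $\bar A$ and changes $e$ and $q$ by $O(\alpha r^\gamma)$. Hence

$$
u(t,Qv)\ \text{solves (2.3) up to an error }O(\alpha r^{\gamma+2}).\tag{4.3}
$$

Subtracting (2.3), dividing by $\alpha$ and letting $\alpha\to0$ bounds $\mathcal LJ$.

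**Lemma 5 (Hopf–Lax upper bound).** *If $\tau\ge\tau_1$ and $h\le1$, then for all $\omega,\omega'\in\mathbb S^2$,*

$$
u(t,R\omega)\le u_0(R\omega')+\frac{d(\omega,\omega')^2}{4h}+C(\tau+\log R).
$$

*Proof.* By (4.1), $\partial_tf\ge R^\gamma\Delta_Sf-CR^{\gamma+2}f$ on the sphere $|v|=R$. Therefore
$$f_t(R\,\cdot)\ge e^{-C\tau}e^{h\Delta_S}[f_0(R\,\cdot)].$$
The heat kernel of $\mathbb S^2$ is at least $(4\pi h)^{-1}e^{-d^2/4h}$, by the comparison theorem of Cheeger and Yau [13]. Integrate over the cap of radius $R^{-2}$ about $\omega'$. On this cap, $u_0(R\,\cdot)$ and $d(\omega,\cdot)^2/4h$ vary by $O(1)$. ∎

### 4.2 Lower bound for the Hessian

Under Assumption 2, every sufficiently large $\tau_1$ has the following property: there is $\kappa>0$ such that

$$
\max_\omega\min_{\omega'}\Big[\phi_R(\omega')+\frac{d(\omega,\omega')^2}{4\tau_1}\Big]\le\max\phi_R-\kappa\quad\text{for all large }R.\tag{4.4}
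$$

Indeed, the left side is at most $\min\phi_R+\pi^2/4\tau_1$. For $\tau\ge\tau_1$ and $h\le1$, Lemma 5 then gives

$$
\max_{|v|=R}u(t,v)\le\max_{|v|=R}u_0-\kappa R^2+C(\tau+\log R).\tag{4.5}
$$

We show that this drop of the maximum forces a large Hessian at time $t$ itself. Let $\mu(t,R)$ be the maximum over $|v|=R$ of the positive part of the top eigenvalue of $\nabla^2\log f_t(v)$.

**Theorem 3 (Size of the shock).** *Assume (4.4). For all large $R$ and all $t\in I$ with $\tau\ge\tau_1$,*

$$
\mu(t,R)+1+t\ge c\,R^2/\tau^2 .
$$

The proof uses the time-reversed diffusion of Fleming and Föllmer [14, 15]. If $\mu$ is small, its paths are nearly deterministic. A degree argument then produces a path ending at the maximum of $u_0$, which contradicts (4.5).

*Proof.* Define $\delta>0$ by $\delta^2=h^2R^2(\mu+1+t)$. We must show $\delta\ge c$, so we may assume $\delta\le1$. Then

$$
\tau\le R\le1/h,\qquad h\tau\le\delta^2,\qquad h\le C\delta^2 .
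$$

*Step 1: backward paths.* Fix $v$ with $|v|=R$, and put $j=J(t,v)$. Let $W$ be a Brownian motion and solve

$$
dY_\theta=-2(a\nabla u)(t-\theta,Y_\theta)\,d\theta+\sqrt2\,\sigma(t-\theta,Y_\theta)\,dW_\theta,\qquad Y_0=v .
$$

Stop $Y$ at $\zeta$, the minimum of $t$ and the exit time from $\{R/2<|y|<2R\}$. For a smooth function $g$, write $g[\theta]=g(t-\min(\theta,\zeta),Y_\theta)$. By Itô's formula, $g[\theta]$ has drift $-\mathcal Lg$ and quadratic variation rate $2|\sigma\nabla g|^2$ up to time $\zeta$.

Let $\|\cdot\|_2$ be the norm in $L^2(\mathbb P)$. From (4.2) and Chebyshev's inequality,

$$
\big\||Y_\theta|^2-R^2\big\|_2\le C\tau,\qquad\mathbb P(\zeta<t)\le Ch^2,\qquad J[\theta]=j+M_\theta+O(\tau),\tag{4.6}
$$

where $M$ is a centered martingale. Since $\mathcal Lu=H-q$ and $R^2h^2\le1$, we also have

$$
u(t,v)=\mathbb E\,u_0(Y_\zeta)+\mathbb E\int_0^\zeta H[\theta]\,d\theta+O(1).\tag{4.7}
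$$

*Step 2: size of $j$.* Lemma 5 gives $u(t,v)\le\min_{|y|=R}u_0+C/h$. By (4.6), $\mathbb Eu_0(Y_\zeta)\ge\min_{|y|=R}u_0-C\tau$. Hence the expected integral in (4.7) is at most $C/h$. As $H\ge cR^\gamma|J|^2$ and $|J|\le CR^2$ in the annulus,

$$
\frac1t\int_0^t\|J[\theta]\|_2^2\,d\theta\le\frac C{h^2}+CR^4\,\mathbb P(\zeta<t)\le\frac C{h^2}.
$$

Since $|j|\le\|J[\theta]\|_2+C\tau$ for every $\theta$, we obtain $|j|\le C/h$.

*Step 3: variance of $J$.* Let $g=-R^{-\gamma}\partial_tu$. By (4.2) and (4.1),

$$
\mathbb E\,g[\zeta]\le g(t,v)+CtR^2\le|j|^2+CR^2(\mu+1+t)=|j|^2+C\delta^2/h^2 .
$$

At time zero the Hessian of $u$ is bounded. Thus (4.1) gives, in the annulus,

$$
g(0,y)=(|y|/R)^\gamma|J|^2+O(R^2)\ge|J|^2-C\big||y|^2-R^2\big|\,|J|-CR^2 .
$$

Both $g$ and $|J|^2$ are $O(R^4)$, so the event $\{\zeta<t\}$ contributes $O(\tau^2)=O(R^2)$ to their expectations. Therefore $x=\|J[\zeta]\|_2$ satisfies
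$$x^2\le|j|^2+C\tau x+C\delta^2/h^2.$$
By Step 2, $x\le C/h$, and so $\tau x\le CR^2\le C\delta^2/h^2$. It follows that

$$
|j|^2+\|M_t\|_2^2\le(x+C\tau)^2\le|j|^2+C\delta^2/h^2 .
$$

Consequently $\|J[\theta]-j\|_2\le C\delta/h$ for all $\theta\le t$.

*Step 4: the endpoint.* The drift of $Y$ is $-2|Y|^\gamma J\times Y+O(R^{\gamma+1})$. Let $Q_\theta$ be the group of rotations generated by the field $y\mapsto2R^\gamma j\times y$. Then $Q_\theta Y_\theta$ has drift

$$
2Q_\theta\big[(R^\gamma j-|Y|^\gamma J)\times Y\big]+O(R^{\gamma+1}).
$$

By (4.6) and Steps 2 and 3, the expected size of this drift is at most $CR^{\gamma+1}(\delta/h+1)$. The martingale part has $L^2$ norm at most $CR\sqrt h$. With $\Xi(v)=Q_t^{-1}v$, we conclude that

$$
\mathbb E|Y_\zeta-\Xi(v)|\le CR(\delta+\sqrt h)\le C\delta R .
$$

*Step 5: choice of $v$.* The map $\Xi$ sends the sphere $|v|=R$ continuously to itself. It is homotopic to the identity, by scaling $J(t,\cdot)$ to zero, and hence it is surjective. Choose $v$ so that $\Xi(v)$ maximizes $u_0$ on this sphere. Then (4.7) and Step 4 give

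$$
u(t,v)\ge\max_{|y|=R}u_0-C\delta R^2-C .
$$

Comparison with (4.5) yields $\delta\ge c$ for large $R$. ∎

## 5 Gaussian Initial Data

In this section $f_0\propto e^{-v\cdot Bv/2}$. After a rotation, $B=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $0<\lambda_1\le\lambda_2\le\lambda_3$, and we assume $\lambda_1<\lambda_3$.

### 5.1 The blow-up time for $\gamma=-2$

For this exponent $\tau=t$, so the shock forms simultaneously on all large spheres.

**Theorem 4 (Exact blow-up time).** *If $\gamma=-2$, then $L_s(t)<\infty$ if and only if $t<t_*:=\frac1{2(\lambda_3-\lambda_1)}$.*

*Proof.* Let $\phi_0(\omega)=\frac12\omega\cdot B\omega$ and $\omega_\alpha=(\sin\alpha,0,\cos\alpha)$. Then

$$
\phi_0(\omega_\alpha)=\frac{\lambda_3}2-\frac{\sin^2\alpha}{4t_*}.\tag{5.1}
$$

The same formula holds along the great circle from any maximizer of $\phi_0$ to $e_1$.

*The case $t>t_*$.* The continuous function $\omega\mapsto\min_{\omega'}[\phi_0(\omega')+d(\omega,\omega')^2/4t]$ is at most $\phi_0$. By (5.1), it is strictly smaller at each maximizer of $\phi_0$. Thus (4.4) holds with $\tau_1=t$. Theorem 3 with $R\to\infty$ gives $L_s(t)=\infty$.

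*The case $t<t_*$.* We first show that (1.2), with datum $\phi_0$, has a smooth solution $\phi$ on $[0,t_*)$. Its characteristic map is $\omega\mapsto\exp_\omega(2t\nabla_S\phi_0)$. Put
$$\tilde B=2t(B-\lambda_1\mathrm{Id}),\qquad\beta=\omega\cdot\tilde B\omega,\qquad\ell=2t|\nabla_S\phi_0|.$$
Since $0\preceq\tilde B\prec\mathrm{Id}$, we have $\ell^2=|\tilde B\omega|^2-\beta^2\le\beta(1-\beta)$ and $2t\nabla_S^2\phi_0\succeq-\beta\,\mathrm{Id}$. In a parallel frame adapted to the geodesic, the differential of the characteristic map is

$$
\mathrm{diag}\Big(1,\frac{\sin\ell}\ell\Big)\Big[\mathrm{diag}(1,\ell\cot\ell)+2t\nabla_S^2\phi_0\Big].
$$

The bracket is bounded below by $1-\ell^2-\beta\ge(1-\beta)^2>0$. So the map is a local diffeomorphism of $\mathbb S^2$, hence a global one, and $\phi$ exists.

Take $T<t_*$, and let $\Phi\in\mathcal S^2$ equal $|v|^2\phi(t,\omega)$ for $|v|\ge1$. By (1.2) and Lemma 2, $g=fe^\Phi$ satisfies

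$$
\mathcal Pg:=\partial_tg-a:\nabla^2g+2a\nabla\Phi\cdot\nabla g=\Pi g,
$$

where $\Pi=\partial_t\Phi+|\sigma\nabla\Phi|^2-a:\nabla^2\Phi+q\in\mathcal S^0$. Here $a\in\mathcal S^0$ and $a\nabla\Phi\in\mathcal S^1$. The datum $g(0)$ is positive, smooth and constant outside a ball.

We now use Oleinik's argument [17]. Differentiate the equation twice, and absorb the third derivatives using the first bound in (2.2). This gives $\mathcal PZ\le CZ$ for $Z=g^2+|\nabla g|^2+|\nabla^2g|^2$. Also $Z\le Ce^{C|v|^2}$ by Lemma 1.

The maximum principle holds in this growth class when the diffusion is bounded and the drift grows linearly [18, Chapter 2, Theorem 9]. It gives $Z\le C$ and $g\ge c$. Thus $u-\Phi$ and its Hessian are bounded, and $L_s(t)<\infty$.

*The case $t=t_*$.* The characteristic from $e_3$ is stationary, so $R^{-2}u(t,Re_3)\to\lambda_3/2$ for $t<t_*$. Since $|\partial_tu|\le Cr^2$, the same limit holds at $t_*$. For any $K>1$ and small $\alpha$, Lemma 5 with $\omega'=\omega_{\pm K\alpha}$ gives

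$$
\limsup_{R\to\infty}R^{-2}u(t_*,R\omega_{\pm\alpha})\le\frac{\lambda_3}2+\frac{(K-1)^2\alpha^2-\sin^2K\alpha}{4t_*}.
$$

Take the second difference at $\alpha=0$, divide by $\alpha^2$, and let $\alpha\to0$. We obtain $L_s(t_*)+C\ge(2K-1)/2t_*$ for every $K$. ∎

### 5.2 Lipschitz regularity for $-1\le\gamma\le0$

The lower bound of Theorem 3 is $R^2/\tau^2=t^{-2}R^{-2\gamma-2}$. It stays bounded as $R\to\infty$ exactly when $\gamma\ge-1$. We prove the matching upper bound in this range.

**Theorem 5 (Decay of the shock).** *If $-1\le\gamma\le0$, then for $0<t\le T$ and all large $|v|$,*

$$
|\nabla^2u(t,v)|\le C\big(1+t^{-2}|v|^{-2\gamma-2}\big).
$$

*Proof.* Fix $t_1\in(0,T]$ and a point $v_1$ with $R=|v_1|$ large. Put

$$
N=R+\frac1{t_1R^\gamma},\qquad t_0=\frac{R^{-\gamma}}{3N}\le\frac{t_1}3 .
$$

We show that $|\nabla^2u(t_1,v_1)|\le C(N/R)^2$, with constants independent of $t_1$ and $v_1$.

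*Step 1: the radial profile.* By uniqueness, $f_t$ is even in each coordinate. Hence
$$m(t,\omega):=\int|\omega\times v_*|^2f_t(v_*)\,dv_*=\sum_im_i(t)\omega_i^2,$$
with smooth functions $m_i$. Let $m_*=\max_im_i$ and $\rho=|v|$.

From $av\cdot v=\int|v-v_*|^\gamma|v\times v_*|^2f_t(v_*)\,dv_*$ we get $a\omega\cdot\omega=\rho^\gamma m$ modulo $\mathcal S^{\gamma-1}$, for $\rho\ge1$. So, if $\Psi$ vanishes near the origin, the potential in (2.5) is

$$
V=V_0+\big[2\rho^{\gamma+1}\Psi_\rho-\rho^\gamma m_*\Psi_\rho^2-\partial_t\Psi\big]\pmod{\mathcal S^1},\qquad V_0=\rho^\gamma(m_*-m)\Psi_\rho^2\ge0 .
$$

For $\rho\ge2$ we choose $\Psi$ so that the bracket lies in $\mathcal S^1$ and $\Psi(0)=\lambda_1\rho^2/2$.

- If $\gamma=0$, take $\Psi=\lambda(t)\rho^2/2$, where $\dot\lambda=4\lambda-2m_*\lambda^2$ and $\lambda(0)=\lambda_1$.
- If $\gamma<0$, take $\Psi=\lambda_1\rho^2/2+\sum_{k=1}^n\psi_k(t)\rho^{2+k\gamma}$ with $n|\gamma|\ge1$ and $\psi_k(0)=0$. Each $\dot\psi_k$ is determined by the preceding coefficients, so as to cancel the power $\rho^{2+k\gamma}$ in the bracket.

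Thus $V-V_0\in\mathcal S^1$. Outside a ball, $w(0)=\frac12v\cdot(B-\lambda_1\mathrm{Id})v$ up to a constant.

For large $\rho$ we have $\Psi_\rho\asymp\rho$, and $\sqrt{m_*-m}$ is Lipschitz in $\omega$. Therefore $|\partial_\rho V_0|\le CV_0/r$ and $|\nabla_SV_0|\le Cr^{1+\gamma/2}\sqrt{V_0}$ there. Since $|\nabla_Sw|\le Cr^{-\gamma/2}\sqrt H$, (3.1) becomes

$$
\mathcal L|p|^2\le-D+C(1+|p|)\frac{H+V_0}r+C(1+|p|^2).\tag{5.2}
$$

Moreover $\mathcal Lw\ge-Cr$, and $|\mathcal Lr^k|\le C_kr^k$ by (2.4). Apply the maximum principle to $w+e^{Ct}(Cr+\varepsilon r^3)$ and let $\varepsilon\to0$. This gives $w\ge-Cr$.

*Step 2: the bound $w(t_1,v_1)\le CN$.* We first construct a path $\xi$ on $\mathbb S^2$, from $\xi(0)=e_1$ to $\xi(t_1)=v_1/R$, such that

$$
\int_0^{t_1}F\,dt\le CN,\qquad F:=R^{-\gamma}|\dot\xi|^2+R^{\gamma+2}\big(m_*-m(t,\xi)\big).
$$

On $[t_0,t_1-t_0]$ take $\xi_i\propto e^{\nu m_i/2}$ with $\nu=R^{\gamma+1}$. Then $m_*-m(t,\xi)\le C/\nu$ and

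$$
\frac4\nu|\dot\xi|^2=\frac d{dt}\sum_i\xi_i^2\dot m_i-\sum_i\xi_i^2\ddot m_i ,
$$

so this interval contributes $O(R)$. On the two remaining intervals use geodesics, at a cost $C(R^{-\gamma}/t_0+R^{\gamma+2}t_0)\le CN$. Finally, smooth the corners.

Let $C_0$ bound $|a:\nabla^2\log\rho|+|b\cdot\nabla\log\rho|$ for $\rho\ge1$. On the annulus $|\log(\rho/R)|\le2+C_0T$, define

$$
\bar w=k(t)\,d^2+\ell(t)+K_0R^2\big(|\log(\rho/R)|-1-C_0(T-t)\big)_+^3,\qquad d=d(\omega,\xi(t)),
$$

with positive functions $k,\ell$ chosen below. For large $K_0$ we have $\bar w>w$ on the lateral boundary.

The Euclidean Hessian of $d^2$ is at most $C/R^2$, and $|\sigma\nabla\bar w|^2\ge cR^\gamma k^2d^2$ by (2.1). Also $V\le C(R+F+R^{\gamma+2}d^2)$. Applying Young's inequality to $2kd|\dot\xi|$, we find for $d<\pi$ that

$$
\begin{aligned}
&\partial_t\bar w-a:\nabla^2\bar w+|\sigma\nabla\bar w|^2+b\cdot\nabla\bar w-V\\
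&\qquad\ge(\dot k+cR^\gamma k^2-CR^{\gamma+2})\,d^2+\dot\ell-C(R+R^\gamma k+F).
\end{aligned}
$$

Choose

$$
k=K\Big(R+\frac1{tR^\gamma+R^{-2}}\Big),\qquad\ell(t)=K+K\int_0^t(R+R^\gamma k+F).
$$

For large $K$ the right side is positive, and $\bar w>w$ initially. A first contact is therefore impossible where $d<\pi$. It is also impossible where $d=\pi$, because a smooth function cannot touch the conical maximum of $d^2$ from below. Hence $w(t_1,v_1)\le\ell(t_1)\le CN$.

*Step 3: a barrier for the gradient.* We compare $w$ with rotated copies of itself, in the manner of Wang's Harnack inequality [16]. Let $\epsilon=1/N$. Let $\alpha(t)$ decrease smoothly from $\alpha(0)=\epsilon$ to zero at $t_0$ and vanish afterwards, with $|\dot\alpha|\le6R^\gamma$.

Let $Q(t)$ be the identity or the rotation by $\pm\alpha(t)$ about a coordinate axis. For each of these seven choices, put

$$
\tilde w=w(t,Q(t)v),\qquad\varphi=w-(1-\epsilon)\tilde w .
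$$

By (4.3), $\tilde w$ solves (2.5) with an additional source $\mathcal E$, where $|\mathcal E|\le|\dot\alpha||v\times\nabla\tilde w|+C\alpha r^{\gamma+2}$. Direct computation gives

$$
\mathcal L\varphi=|\sigma\nabla\varphi|^2+\epsilon(1-\epsilon)|\sigma\nabla\tilde w|^2+\epsilon V-(1-\epsilon)\mathcal E .
$$

Write $P=1+r^2/R^2$. By (2.1) and Young's inequality,

$$
|\mathcal E|\le\tfrac\epsilon4|\sigma\nabla\tilde w|^2+CN\dot\alpha^2r^{-\gamma}+C\alpha r^{\gamma+2}\le\tfrac\epsilon4|\sigma\nabla\tilde w|^2+Ct_0^{-1}P\,\mathbf 1_{t\le t_0}.
$$

We also have $H\le2|\sigma\nabla\varphi|^2+2|\sigma\nabla\tilde w|^2$ and $\epsilon V\ge\epsilon V_0-CP$. With $\beta(t)=1+t_0^{-1}e^{-t/t_0}$, it follows that

$$
\mathcal L\varphi\ge\tfrac12|\sigma\nabla\varphi|^2+\frac{H+V_0}{8N}-C\beta P.\tag{5.3}
$$

Let $y$ solve $\dot y=\Lambda(y+\beta)$ with $y(0)=\Lambda$. Since $\int_0^T\beta\le T+1$, $y$ is bounded in terms of $\Lambda$ and $T$. Define

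$$
\chi=\frac\varphi{20}+yP+2\log\frac Nr,\qquad\Gamma=K\sum e^\chi,
$$

where the sum runs over the seven choices of $Q$.

We have $\mathcal Me^\chi=e^\chi(\mathcal L\chi-5|\sigma\nabla\chi|^2)$. By (2.4), $|\mathcal LP|+|\mathcal L\log r|\le CP$ and
$$5|\sigma\nabla\chi|^2\le\tfrac1{40}|\sigma\nabla\varphi|^2+Cy^2P/R^2+C.$$
The operator $\mathcal M$ is superadditive, by Cauchy–Schwarz. So for $\Lambda$ large, and then $R$ large, (5.3) yields

$$
\mathcal M\Gamma\ge\Gamma\Big(\frac{H+V_0}{160N}+\frac\Lambda2\Big).\tag{5.4}
$$

For $Q=\mathrm{Id}$ we have $\varphi=\epsilon w\ge-CP$. Hence $\Gamma\ge K(N/r)^2e^P\ge K$.

*Step 4: conclusion.* At $t=0$ we have $w\ge-C$, and the six rotated functions are
$$\varphi=\epsilon w\mp\epsilon(1-\epsilon)J_i+O(P).$$
Also $|v|^2|p|^2=(v\cdot p)^2+|J|^2$, and $v\cdot p=2w+O(1)$ at $t=0$. Therefore

$$
\Gamma(0)\ge cK\Big(1+\frac{w^2+|J|^2}{r^2}\Big)\ge cK(1+|p|^2).
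$$

The lower bound on $\Gamma$ from Step 3 gives $\sqrt\Gamma/r\le\Gamma/(N\sqrt K)$. Thus, for large $\Lambda$ and $K$, (5.2) and (5.4) imply

$$
\mathcal L|p|^2<-D+\tfrac1{32}\mathcal M\Gamma\qquad\text{wherever }|p|^2\le\Gamma .
$$

The inequality $32|p|^2<\Gamma$ holds initially. It also holds near infinity, because $|p|\le Cr$. The last display excludes a first contact, so it holds everywhere, and Lemma 4 gives $|X|\le C\Gamma$.

At $(t_1,v_1)$ all seven functions $\varphi$ equal $w/N$, which is bounded above by Step 2. Hence $\Gamma(t_1,v_1)\le C(N/R)^2$. Since $\nabla^2\Psi$ is bounded, the theorem follows. ∎

## 6 Classification and the Characteristic Flow

### 6.1 Master classification

We now combine the upper and lower bounds.

**Theorem 6 (Lipschitz constant of the score).** *Let Assumptions 1 and 2 hold.*

1. *If $-3\le\gamma<-2$, then $L_s(t)\asymp(1+t)^{-2/(\gamma+2)}$ for all $t\ge0$. Moreover, $f_t$ is not log-concave for any sufficiently large $t$.*
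2. *If $\gamma=-2$, then $L_s$ is bounded near $t=0$ and infinite for all large $t$. For Gaussian data it is finite exactly on $[0,t_*)$.*
3. *If $-2<\gamma<-1$, then $L_s(t)=\infty$ for every $t>0$.*
4. *If $-1\le\gamma\le0$, then $L_s(t)\ge ct^{-2/(\gamma+2)}$ on $(0,T]$. For Gaussian data, also $L_s(t)\le Ct^{-2/(\gamma+2)}$.*

*Proof.* We begin with the upper bounds. If $\gamma<-2$, every point not covered by Theorem 2 satisfies $r\le C(1+t)^{-1/(\gamma+2)}$, and there we use Theorem 1. If $\gamma=-2$, the same two theorems cover $t\le\tau_0$, and Gaussian data are treated in Theorem 4. In case 4, the points not covered by Theorems 1 and 2 have $|v|$ large and $|v|\ge(\tau_0/t)^{1/(\gamma+2)}$. There Theorem 5 gives the bound $Ct^{-2/(\gamma+2)}$.

For the lower bounds, fix $\tau_1$ satisfying (4.4). In case 2 with $t\ge\tau_1$, and in case 3 with $t>0$, let $R\to\infty$ in Theorem 3.

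In cases 1 and 4 take $R=(\tau_1/t)^{1/(\gamma+2)}$. This radius is large when $t$ is large, respectively small, and then $t\le CR$. Theorem 3 gives $\mu(t,R)\ge cR^2$. For the remaining times it suffices that $L_s(t)\ge c$, which follows from

$$
CL_s(t)\ge\int f\,\Delta u=\int f|\nabla u|^2\ge9\Big/\int|v|^2f .\qquad∎
$$

### 6.2 From the score to the flow map

The drift is $U=a\nabla u+\operatorname{div}a$. By Lemma 2 and Theorem 1,

$$
|U\cdot v|\le Cr^{\gamma+2},\qquad|\nabla U|\le Cr^{\gamma+2}(1+|\nabla^2u|).\tag{6.1}
$$

The first bound shows that $T_t$ is a globally defined diffeomorphism of $\mathbb R^3$.

**Theorem 7 (Lipschitz constants of the flow).** *Let Assumptions 1 and 2 hold. If $-3\le\gamma<-2$, then $T_t$ is bi-Lipschitz for all $t$, and for large $t$*

$$
\log\mathrm{Lip}(T_t^{-1})\asymp\int_0^t\|\nabla U_\theta\|_{L^\infty}\,d\theta\asymp t^{-2/(\gamma+2)} .
$$

*The map $T_t^{-1}$ is not Lipschitz if $\gamma=-2$ and $t$ is large, if $-2<\gamma<0$ and $t>0$, or if $\gamma=0$ and $t>0$ is small.*

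*Proof.* For $\gamma<-2$, (6.1) and Theorems 1 and 2 give
$$\|\nabla U_t\|_{L^\infty}\le C(1+t)^{-(\gamma+4)/(\gamma+2)}.$$
Grönwall's lemma yields the bi-Lipschitz property and the upper bounds.

For the lower bounds, let $R$ be large, $\tau\ge\tau_1$, and $h$ sufficiently small. Let $v$ maximize $u_0$ on $|v|=R$. By (6.1), $\big||T_tv|^2-R^2\big|\le C\tau$. The Jacobian identity and (4.5) then give

$$
\log\det\nabla T_t(v)=u(t,T_tv)-u_0(v)\le-\kappa R^2+C(hR^2+\log R)\le-\kappa R^2/2 .
$$

Hence $\log\mathrm{Lip}(T_t^{-1})\ge\kappa R^2/6$. If $\gamma<-2$, choose $R$ so that $\tau=\tau_1$. In the other cases let $R\to\infty$. ∎

## 7 Discussion

On the whole space, the Lipschitz hypothesis of [1] holds at all times for every datum in Assumption 1 when $\gamma<-2$. For each $\gamma\in[-2,0]$, anisotropic Gaussians already make $\int_0^TL_s$ infinite, at least for large $T$. In the Coulomb case with anisotropic tails, the factor $\exp\int_0^T\|\nabla U_t\|_{L^\infty}dt$ is $\exp(\Theta(T^2))$. These results concern the exact equation on $\mathbb R^3$ and do not affect the regularized periodic model of [1].

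The Coulomb shocks found above lie at speeds $|v|\asymp t$, where $f_t\le Ce^{-ct^2}$. A score-matching loss in $L^2(f_t)$ gives them almost no weight. This suggests that long-time trajectory certificates should rest on weighted stability estimates.

We have not treated hard potentials. The upper bound in case 4 of Theorem 6 is proved only for Gaussian data.

## Appendix A. Proof of Lemma 1

We use the following facts from [2, Theorems 1.2 and 2.1–2.4].

- For data below a Maxwellian there is a unique global classical solution. It is positive, and it is bounded together with its moments on finite time intervals. Its Fisher information is nonincreasing, so $\|f_t\|_{L^3}\le C$ for all $t$.
- A bound in $L^2$ with a sufficiently high polynomial weight gives $\|f_t\|_{L^\infty}\le C(1+t^{-3/4})$.
- Bounds on $\|f_t\|_{L^\infty}$ and on a high moment propagate a Gaussian upper bound.

In the last two statements, the constants do not depend on the length of the time interval. Thus $f\le Ce^{-c|v|^2}$ on $I$, provided all moments are bounded on $I$. This needs an argument only when $\gamma<-2$.

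*Moments for $\gamma=-3$.* By [3, Theorem 2 and Lemma 8], the relative entropy with respect to the limiting Maxwellian $f_\infty$ decays faster than any power of $t$, and each moment grows at most linearly. By Pinsker's inequality, the right side of
$$\int r^k|f_t-f_\infty|\le\|f_t-f_\infty\|_{L^1}^{1/2}\Big(\int r^{2k}(f_t+f_\infty)\Big)^{1/2}$$
is therefore bounded.

*Moments for $-3<\gamma<-2$.* Let $\Phi$ be smooth and convex, with $\Phi=0$ on $[0,1]$ and $\Phi'=1$ on $[2,\infty)$. Put $E_R=\int\Phi(|v|^2/R^2)f_t$ and $z=v-v_*$. The weak form of (1.1) gives

$$
\dot E_R=\iint ff_*|z|^\gamma\Big[4R^{-4}\Phi''\,|v\times v_*|^2-2R^{-2}(\Phi'-\Phi'_*)(|v|^2-|v_*|^2)\Big]\,dv\,dv_* .
$$

In the first term $R\le|v|\le2R$ and $|v\times v_*|\le|z||v_*|$. Split at $|z|=1/R$, using the energy outside and the $L^3$ bound inside. This gives $\int|z|^{\gamma+2}|v_*|^2f_*\,dv_*\le CR^{-\gamma-2}$.

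The second term is nonpositive. In it, keep only those $v_*$ in a fixed ball that carries half of the mass. We have $\Phi(x)\le x\Phi'(x)$ for all $x$, and $\Phi(x)\le8\Phi(x/4)$ for $x\ge16$. For large $R$ we obtain

$$
\dot E_R\le-cR^\gamma(E_R-8E_{2R})+CR^{-\gamma-6}E_{R/2}.
$$

For $k\ge4$ and finite $T$, the function $R^kE_R(t)$ attains its maximum on $[0,T]\times[1,\infty)$. If this happens at $t>0$ and large $R$, then
$$0\le-\tfrac c2R^\gamma+2^kCR^{-\gamma-6}.$$
Since $\gamma>-3$, this bounds $R$ independently of $T$. Hence $E_R\le C_kR^{-k}$ for all times, and all moments are bounded.

*Ellipticity.* For a unit vector $\xi$, we have $a\xi\cdot\xi=\int|z|^\gamma|z\times\xi|^2f_*\,dv_*$. Here $|z\times\xi|$ is the distance from $v_*$ to the line $v+\mathbb R\xi$. The energy and $L^\infty$ bounds place a fixed amount of mass in a fixed ball, at distance at least $c$ from this line. Therefore $a\succeq cr^\gamma\mathrm{Id}$.

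*Derivatives.* Write the equation as $\partial_tf=\operatorname{div}(a\nabla f-f\operatorname{div}a)$. On unit cylinders, the ellipticity ratio and the Hölder norms in $v$ of the coefficients are bounded by powers of $r$. The local Schauder estimates, which hold up to $t=0$ for Schwartz data, therefore lose only powers of $r$. The Gaussian upper bound absorbs these losses. Since derivatives of $a$ are convolutions with derivatives of $f$, induction gives all the Schwartz bounds.

*Lower bound.* The parabolic Harnack inequality gives $f\ge c$ on $|v|\le1$ for $t\ge1$. Continuity and positivity give the same for $t\le1$. For $|v|\ge1$ and large $\lambda$,

$$
a:\nabla^2e^{-\lambda|v|^2/2}=(\lambda^2av\cdot v-\lambda\operatorname{tr}a)\,e^{-\lambda|v|^2/2}\ge0 .
$$

Finally, $\partial_tf\ge a:\nabla^2f$, and $L_s(0)<\infty$ implies $f_0\ge ce^{-C|v|^2}$. Comparison on $|v|\ge1$ gives $f\ge ce^{-\lambda|v|^2/2}$. ∎
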